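\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lema}{Lemma}
\renewcommand{\thelema}{A.\arabic{lema}}
\numberwithin{equation}{section}
\newcommand{\E}{{\mathrm E}}
\newcommand{\Nc}{{\cal N}}
\newcommand{\Lc}{{\cal L}}
\newcommand{\Vc}{{\cal V}}
\newcommand{\tr}{{\rm tr\,}}
\newcommand{\pf}{\noindent{\bf (Proof)} }
\newcommand{\qd}{\hfill$\square$\par\medskip}

\begin{document}
\title{Attainable Misclassification Errors for Distance-Based Discriminant Rules in High-Dimensional Normal Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when two normal populations with mean difference $\delta$ and common non-singular covariance matrix $\Sigma$ can be separated by any rule that uses only the Euclidean distances between observations. No condition is placed on the dimension, the spectrum of $\Sigma$ or the direction of $\delta$. Let $m\tau_m^2$ be the sum of the squared eigenvalues of $\Sigma$ beyond the $m$ largest, and let $\Psi_m=\delta'(\Sigma+\tau_mI)^{-1}\delta$. Suppose that there are $N\to\infty$ training observations in two samples of comparable size. Vanishing errors are possible only if $\Psi_m\to\infty$ at $m=\lceil(1+\epsilon)N\rceil$ for every $\epsilon>0$. They are attained, by an explicit rule based on the smallest principal coordinates, if $\Psi_m\to\infty$ at $m=\lfloor(1-\epsilon)N\rfloor$ for some $\epsilon>0$. For fixed $N\ge3$ the two indices are $N+3$ and $N-2$. A related distance gives the sample size needed for a prescribed error, up to an arbitrarily small change in the target and a constant factor that depends on the target and on this change. Finally, the sufficient condition holds for arbitrary populations with finite second moments when $m=o(N)$.
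\end{abstract}

\section{Introduction}

We consider the allocation of a $p$-dimensional observation $x$ to one of the populations $\Pi_g:\Nc_p(\mu_g,\Sigma)$, $g=1,2$. Here $\delta=\mu_1-\mu_2\ne0$, and $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$. Independent training samples of sizes $N_1$ and $N_2$ are available, and $N=N_1+N_2$. We write $ce(2|1)$ and $ce(1|2)$ for the misclassification probabilities of a rule given the training samples, and $e(2|1)$ and $e(1|2)$ for their expectations. Along a sequence of such problems, a rule is {\it consistent} if both expected errors tend to zero.

With known parameters, consistency is possible exactly when the Mahalanobis distance $\Delta=(\delta'\Sigma^{-1}\delta)^{1/2}$ diverges. With unknown parameters and $p>N$, Fisher's rule is not available. A standard substitute is the {\it Euclidean distance discriminant rule} (EDDR), which compares
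\[
T(x)=\|x-\bar x_2\|^2-\|x-\bar x_1\|^2-\frac{N_1-N_2}{N_1N_2}\tr S
\]
with a cut-off point; $\bar x_g$ are the sample means and $S$ is the pooled covariance matrix. Watanabe, Hyodo, Seo and Pavlenko (2014) derived the asymptotic errors of the EDDR when $p/N$ converges. They proposed cut-off points for the two requirements
\[
{\bf M1}:\ e(2|1)=\alpha,\qquad {\bf M2}:\ \Pr\{ce(2|1)<\alpha\}=1-\beta .
\]
A cut-off point only trades one error against the other. It does not tell us when both can be small, or whether another use of the distances would succeed where the EDDR fails.

Several partial answers are known. Aoshima and Yata (2014) showed that the EDDR is consistent, for comparable sample sizes, if
\begin{equation}\label{ay}
\delta'\Sigma\delta/\|\delta\|^4\to0\quad\mbox{and}\quad \tr\Sigma^2/(N\|\delta\|^4)\to0 .
\end{equation}
Aoshima and Yata (2019) treated strongly spiked models by removing estimated leading components. For spiked models with fixed $N$, Chang, Ahn and Jung (2021) obtained perfect classification from a second data piling direction, which corresponds to a negative ridge parameter. Delaigle and Hall (2012) studied near-perfect classification of functional data. Dobriban and Wager (2018) and Lolas (2020) found the limiting errors of ridge and spectral shrinkage rules when $p/N$ converges and $\delta$ is random and isotropic. The lower bounds of Rohban et al.\ (2013) and of Minsker, Ndaoud and Shen (2021) are worst-case bounds over families of mean vectors. To our knowledge, no matching conditions have been given for an arbitrary pair $(\delta,\Sigma)$.

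We call a rule {\it distance-based} if it is a measurable, possibly randomized, function of the pairwise distances among $x$ and the labelled training observations. These are the rules invariant under rigid motions. They include the EDDR, ridge and principal component rules, support vector machines and nearest neighbour rules. They exclude rules that select or rescale individual coordinates. In our lower bound the function may be chosen with full knowledge of $(\delta,\Sigma)$.

Put $\lambda_i=0$ for $i>p$. For integers $m\ge1$ define
\begin{equation}\label{def}
r_m=\sum_{i>m}\lambda_i^2,\qquad \tau_m=\Bigl(\frac{r_m}{m}\Bigr)^{1/2},\qquad
\Psi_m=\delta'(\Sigma+\tau_mI)^{-1}\delta .
\end{equation}
Our main result is that $\Psi_N$ plays the role of $\Delta^2$ when the parameters must be learned. For comparable sample sizes, its divergence is necessary and sufficient for the existence of a consistent distance-based rule, up to a factor $1\pm\epsilon$ in the index. When $N$ is fixed, the necessary and the sufficient index differ by five. The Cauchy--Schwarz inequality gives $\Psi_m\ge\|\delta\|^4/(\delta'\Sigma\delta+\tau_m\|\delta\|^2)$, so (\ref{ay}) is a special case.

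For errors that do not vanish, the relevant quantity is the {\it effective distance} $D_m>0$ defined by
\begin{equation}\label{defD}
D_m^2=\delta'(\Sigma+\tau_m^2\Omega^{-1})^{-1}\delta,\qquad \Omega=\Sigma+\delta\delta'.
\end{equation}
Let $\Phi$ be the standard normal distribution function. We show that the sample size needed to bring both errors down to $\alpha$ is of the order of the first $m$ with $\Phi(-D_m/2)\le\alpha$, if an arbitrarily small change in $\alpha$ is allowed. The constants depend on $\alpha$ and on this change, but not on $p$, $\delta$ or $\Sigma$.

Section 2 proves the lower bound. Section 3 introduces a rule that matches it and derives the criterion for consistency. Section 4 treats the requirements {\bf M1} and {\bf M2} and the sample size. Section 5 removes normality from the sufficient condition. Section 6 gives examples and Section 7 concludes. Auxiliary lemmas are collected in the Appendix.

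\section{Lower bound for the expected misclassification error}

We write $\|v\|_A=(v'Av)^{1/2}$, and $\|A\|$ for the operator norm. The standard normal density is $\phi$, and $z_\alpha=\Phi^{-1}(\alpha)$. The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. We often use
\begin{equation}\label{tail}
\lambda_{m+j}^2\le r_m/j,\qquad j\ge1 .
\end{equation}
Both $\Psi_m$ and $D_m^2$ are non-decreasing in $m$, and both equal $\Delta^2$ for $m\ge p$. The first lemma shows that they diverge together.

\begin{lem}\label{alg}
{\rm (i)} If $\tau_m>0$, then $D_m^2=\min_{u+w=\delta}\{\|u\|_{\Sigma^{-1}}^2+\tau_m^{-2}\|w\|_\Omega^2\}$.

{\rm (ii)} $(1+\Psi_m)/\sqrt2\le1+D_m^2\le(1+2\Psi_m)^2$.
\end{lem}

\pf Write $\tau=\tau_m$. The minimum in (i) is attained at $u=\Sigma(\Sigma+\tau^2\Omega^{-1})^{-1}\delta$, and substitution gives $D_m^2$.

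For (ii), let $A=\delta'\Sigma(\Sigma^2+\tau^2I)^{-1}\delta$ and $B=\tau\delta'(\Sigma^2+\tau^2I)^{-1}\delta$. We have $\Omega^{-1}=\Sigma^{-1}-\Sigma^{-1}\delta\delta'\Sigma^{-1}/(1+\Delta^2)$ and $\tau^2\delta'\Sigma^{-1}(\Sigma^2+\tau^2I)^{-1}\delta=\Delta^2-A$. The Sherman--Morrison formula therefore gives
\[
1+D_m^2=1+A+\frac{B^2}{1+A}.
\]
The right side lies between $(1+A+B)/\sqrt2$ and $(1+A+B)^2$. Finally $\Psi_m\le A+B\le2\Psi_m$, because $1\le(\lambda+\tau)^2/(\lambda^2+\tau^2)\le2$. \qd

\begin{thm}\label{lower}
For every $p$, $\delta$ and $\Sigma$, every integer $m\ge N+3$ and every distance-based rule,
\[
\frac{e(2|1)+e(1|2)}2\ \ge\ \Phi\left(-\frac{D_m}2\Bigl\{1+\frac{CNm}{(m-N)^2}\Bigr\}^{1/2}\right).
\]
\end{thm}

The proof splits $\delta$ into a part of small Mahalanobis length and a part orthogonal to all training observations. The second part can be seen only through $\|x\|^2$, and the fluctuation of $\|x\|^2$ hides it.

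\medskip
\pf If $p\le m$, then $D_m=\Delta$ and the claim follows from the Bayes error $\Phi(-\Delta/2)$. Let $p>m$, and put $\theta=(Nm)^{1/2}/(m-N)$. Take the origin at $(\mu_1+\mu_2)/2$, and let $Y$ be the $N\times p$ matrix of training observations. Given $Y$, the rule depends on $x$ only through $(Yx,\|x\|^2)$.

{\it Step 1.} Let $(u_0,w_0)$ attain the minimum in Lemma \ref{alg}(i). Let $R$ have the same eigenvectors as $\Sigma$, with eigenvalues $\min(1,\lambda_m/\lambda_i)$, and put $F=Y\Sigma^{1/2}R$. Define
\[
v=F'(FF')^{-1}Yw_0,\qquad u=u_0+\Sigma^{1/2}Rv,\qquad w=w_0-\Sigma^{1/2}Rv .
\]
Then $u+w=\delta$ and $Yw=0$. Since $\|R\|\le1$ and $\|\Sigma R\|\le\lambda_m$,
\begin{equation}\label{uw}
\|u\|_{\Sigma^{-1}}\le\|u_0\|_{\Sigma^{-1}}+\|v\|,\qquad
\|w\|_\Sigma\le\|w_0\|_\Omega+\lambda_m\|v\| .
\end{equation}
We have $\E\|Yw_0\|^2\le N\|w_0\|_\Omega^2$, and Lemma \ref{inv} applies to $F$. Hence, by the Cauchy--Schwarz inequality,
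\begin{equation}\label{Ev}
\E\|v\|\le\bigl\{\E\|(FF')^{-1}\|\ \E\|Yw_0\|^2\bigr\}^{1/2}\le C\theta\|w_0\|_\Omega/\tau_m .
\end{equation}

{\it Step 2.} Fix $Y$, and apply the rule to the auxiliary populations $x=\xi\pm w/2$ with $\xi\sim\Nc_p(0,\Sigma)$. For these,
\[
Yx=Y\xi,\qquad \|x\|^2=\|\xi\|^2\pm w'\xi+\|w\|^2/4 .
\]
Given $(Y\xi,w'\xi)$, the two laws of $\|x\|^2$ differ by the shift $2w'\xi$. The conditional covariance matrix of $\xi$ is $\Sigma$ minus a matrix of rank at most $N+1$, so its $i$th eigenvalue is at least $\lambda_{i+N+1}$. By Lemma \ref{shift}, the total variation distance between the two laws of $(Yx,\|x\|^2)$ is at most $\E\min(1,s|z|)$, where $z\sim\Nc(0,1)$ and
\[
s=(2/r_{N+2})^{1/2}\|w\|_\Sigma .
\]
Thus the errors $a_1,a_2$ of the rule under the auxiliary populations satisfy
\begin{equation}\label{aux}
a_1+a_2\ge\E(1-s|z|)_+\ge2\Phi(-2s).
\end{equation}
To check the last inequality for $s\le1$, note that $\E(1-s|z|)_+\ge1-0.8s$, while $2\Phi(-2s)\le1-0.95s$ by convexity. For $s>1$ we have $\E(1-s|z|)_+\ge\phi(1)/s$ and $2\Phi(-2s)\le\phi(2s)/s$.

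{\it Step 3.} Each true population is at Mahalanobis distance $d=\|u\|_{\Sigma^{-1}}/2$ from its auxiliary population. By the Neyman--Pearson lemma, the true conditional errors are at least $f(a_1)$ and $f(a_2)$, where $f(a)=\Phi(\Phi^{-1}(a)-d)$. The function $f$ is increasing and convex, so (\ref{aux}) yields
\begin{equation}\label{cond}
\{ce(2|1)+ce(1|2)\}/2\ge\Phi\bigl(-\{\|u\|_{\Sigma^{-1}}+4s\}/2\bigr).
\end{equation}
Since $m\ge N+3$, we have $r_{N+2}\ge\lambda_m^2+m\tau_m^2$. Also $m^{-1/2}\le\theta$. So (\ref{uw}) gives $s\le\sqrt2(\theta\|w_0\|_\Omega/\tau_m+\|v\|)$. Together with (\ref{Ev}), this shows that
\[
\E\{\|u\|_{\Sigma^{-1}}+4s\}\le\|u_0\|_{\Sigma^{-1}}+C\theta\|w_0\|_\Omega/\tau_m\le(1+C^2\theta^2)^{1/2}D_m .
\]
The function $\Phi(-t)$ is convex for $t\ge0$. Taking expectations in (\ref{cond}) and applying Jensen's inequality completes the proof. \qd

\begin{remark}{\rm
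The bound also applies to arbitrary rules when the orientation of the problem is unknown. Average a given rule over orthogonal transformations $O$ about the midpoint. Given $Y$, the averaged rule depends on $x$ only through $(Yx,\|x\|^2)$, which is all that the proof used. Hence the given rule obeys the lower bound at $(O\delta,O\Sigma O')$ for some $O$.}
\end{remark}

\section{Consistent discrimination by the smallest principal coordinates}

We now construct a rule that matches Theorem \ref{lower}. Pool $x$ with the training observations in an $(N+1)\times p$ matrix $X_0$. Let $H$ be an $N\times(N+1)$ matrix whose rows are orthonormal and orthogonal to $(1,\dots,1)'$. Put
\[
X=HX_0,\qquad G=XX' .
\]
If $W$ is the matrix of squared distances between the pooled observations, then $G=-HWH'/2$. The eigenvectors of $G$ are thus the principal coordinates of classical scaling. For an integer $h\ge1$, let $P$ be the orthogonal projection onto the eigenvectors whose eigenvalues do not exceed the $h$th smallest eigenvalue.

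Let $\iota_g\in\{0,1\}^{N+1}$ mark the members of $\Pi_1$ when $x$ is counted in $\Pi_g$, and put $\ell_g=H\iota_g$. We assign $x$ to $\Pi_1$ if
\begin{equation}\label{rule}
T_h(x)=\|P\ell_2\|^2-\|P\ell_1\|^2>0,
\end{equation}
and to $\Pi_2$ otherwise. In words, $x$ receives the label that makes the label vector most nearly orthogonal to the smallest principal coordinates. The rule needs one eigendecomposition and no sample splitting. If $p\le N-h$, then $\|P\ell_g\|^2$ is almost surely the residual sum of squares in the regression of the labels on the features.

In this section we assume that, for some $\epsilon_0>0$,
\[
{\rm (A1)}:\ \min(N_1,N_2)\ge\epsilon_0N,\qquad\qquad {\rm (A2)}:\ h\ge\epsilon_0N,\quad 1\le m\le N-2h .
\]
The constants $C,c,K$ in this section may depend on $\epsilon_0$, and on nothing else.

By symmetry it is enough to treat $x\in\Pi_1$. Put $\vartheta=\|\ell_1\|$ and $y=\ell_1/\vartheta$. Then
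\begin{equation}\label{model}
X=\vartheta y\delta'+Z\Sigma^{1/2},\qquad \frac{\epsilon_0N}2\le\vartheta^2=\frac{(N_1+1)N_2}{N+1}\le N,
\end{equation}
where $Z$ has independent $\Nc(0,1)$ entries. The key fact is that the true label vector has little weight on the range of $P$.

\begin{lem}\label{weight}
Under {\rm (A1)} and {\rm (A2)}, for every $t\ge2$,
\[
\Pr\{\|Py\|^2>Kt^5/D_m^2\}\le5t^{-h}.
\]
\end{lem}

\pf Write $\tau=\tau_m$. Let $\Lc$ be spanned by $\delta$ and the first $m+h-1$ eigenvectors of $\Sigma$, or all of them if $p$ is smaller. Then $\dim\Lc\le m+h\le N-h$. Let $J$ be the orthogonal projection onto $\Lc^\perp$, and put $\Sigma_\perp=J\Sigma J$. By (\ref{tail}),
\[
\tr\Sigma_\perp^2\le r_m\le N\tau^2,\qquad \|\Sigma_\perp\|\le\lambda_{m+h}\le C\tau .
\]
Since $J\delta=0$, the rows of $XJ$ are independent $\Nc_p(0,\Sigma_\perp)$ vectors. Let $\gamma=(\Sigma+\tau^2\Omega^{-1})^{-1}\delta/D_m^2$, so that
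\begin{equation}\label{gam}
\delta'\gamma=1,\qquad \|\gamma\|_\Sigma^2+\tau^2\|\gamma\|_{\Omega^{-1}}^2=D_m^{-2}.
\end{equation}
Each of the following statements fails with probability at most $t^{-h}$:
\begin{itemize}
\item[(a)] $\varrho:=\|XJX'-(\tr\Sigma_\perp)I\|\le CtN\tau$;
\item[(b)] $\|X\Sigma_\perp X'\|\le CtN\tau^2$;
\item[(c)] $\|(I-yy')Z\Sigma^{1/2}w\|\ge c\sqrt N\,\|w\|_\Sigma/t$ for all $w\in\Lc$;
\item[(d)] $|y'Z\Sigma^{1/2}w|\le C\sqrt{tN}\,\|w\|_\Sigma$ for all $w\in\Lc$;
\item[(e)] $\|Z\Sigma^{1/2}\gamma\|\le C\sqrt{tN}\,\|\gamma\|_\Sigma$.
\end{itemize}
Statement (c) follows from Lemma \ref{gauss}(ii) for a matrix with sides $m+h$ and $N-1$. The others follow from Lemma \ref{gauss}(i) with $a=tN$, since $e^{-tN}\le t^{-h}$. Assume that all five hold.

For $w\in\Lc$, (\ref{model}) and (c) give $\|w\|_\Sigma\le Ct\|Xw\|/\sqrt N$. By (d), $\vartheta|\delta'w|\le\|Xw\|+C\sqrt{tN}\|w\|_\Sigma$. Therefore
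\begin{equation}\label{inj}
\|w\|_\Omega\le Ct^{3/2}\|Xw\|/\sqrt N,\qquad w\in\Lc .
\end{equation}

Now write $G=X(I-J)X'+XJX'$. The first term is non-negative definite and has rank at most $N-h$. So the $h$ smallest eigenvalues of $G$ are within $\varrho$ of $\tr\Sigma_\perp$. For a unit vector $v$ in the range of $P$, it follows that
\[
\|X(I-J)X'v\|\le\|Gv-(\tr\Sigma_\perp)v\|+\varrho\le2\varrho .
\]
Apply (\ref{inj}) to $w=(I-J)X'v$, and apply (b) to $\|JX'v\|_\Omega^2=v'X\Sigma_\perp X'v$. This gives
\[
\|X'v\|_\Omega\le Ct^{5/2}\sqrt N\,\tau .
\]
By (\ref{model}) and (\ref{gam}), $\vartheta y=X\gamma-Z\Sigma^{1/2}\gamma$. Hence, using (e),
\[
\vartheta|v'y|\le\|X'v\|_\Omega\|\gamma\|_{\Omega^{-1}}+\|Z\Sigma^{1/2}\gamma\|\le Ct^{5/2}\sqrt N/D_m .
\]
Taking the supremum over $v$ proves the lemma. \qd

\begin{thm}\label{upper}
Under {\rm (A1)} and {\rm (A2)}, for every $p$, $\delta$ and $\Sigma$, the rule {\rm (\ref{rule})} satisfies
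\[
\max\{e(2|1),e(1|2)\}\le C\bigl(1+D_m^2/N\bigr)^{-cN}\le C(1+D_m^2)^{-c}.
\]
\end{thm}

\pf We have $\|\ell_1-\ell_2\|^2=N/(N+1)$ and $\ell_1'(\ell_1-\ell_2)=N_2/(N+1)$. It follows that
\[
\ell_2=b^2\ell_1-bu,\qquad b^2=N_1/(N_1+1),
\]
for a unit vector $u\perp y$. By (\ref{model}), the law of $G$ is invariant under conjugation by orthogonal matrices that fix $y$. In computing $e(2|1)$ we may therefore take $u$ uniform on the unit sphere of $y^\perp$ and independent of $G$.

Put $q=\|Py\|^2$. Since $b^2\ge1/2$ and $(1-b^4)\vartheta^2\le2$, the event $T_h(x)\le0$ implies
\begin{equation}\label{err}
\|Pu\|^2\le4q+2\sqrt N\,|u'Py| .
\end{equation}
The compression of $P$ to $y^\perp$ has the same non-zero eigenvalues as $P-Pyy'P$. Thus at least $h$ of its eigenvalues are $\ge1-q$. By Lemma \ref{gauss}(iii), $\|Pu\|^2\ge(1-q)\epsilon_0/(et^2)$ outside an event of probability $t^{-h}$.

Suppose that $D_m^2\ge16eKt^7/\epsilon_0$. By Lemma \ref{weight}, outside an event of probability $6t^{-h}$ we then have
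\[
q\le\frac{Kt^5}{D_m^2}\le\frac{\epsilon_0}{16et^2},\qquad \|Pu\|^2\ge\frac{\epsilon_0}{2et^2}.
\]
In this case (\ref{err}) forces $\sqrt N|u'Py|\ge\epsilon_0/(8et^2)$. Given $G$, the variable $u'Py$ is $\{q(1-q)\}^{1/2}$ times one coordinate of $u$. Lemma \ref{gauss}(iii) now gives
\[
e(2|1)\le6t^{-h}+2\exp(-cD_m^2/t^9).
\]
If $D_m^2<16eKt^7/\epsilon_0$, this bound is trivial for small enough $c$. So it holds for all $t\ge2$.

Take $t=2(1+a)^{1/18}$ with $a=D_m^2/N$, and use $a/\sqrt{1+a}\ge\log(1+a)$. This proves the first inequality. The second is Bernoulli's inequality. \qd

In the following corollary, $p$, $\delta$ and $\Sigma$ may vary in any way along the sequence of problems.

\begin{cor}\label{main}
{\rm (i)} Let $N\to\infty$, with $N_1/N$ and $N_2/N$ bounded away from zero. If some distance-based rule is consistent, then $\Psi_{\lceil(1+\epsilon)N\rceil}\to\infty$ for every $\epsilon>0$. If $\Psi_{\lfloor(1-\epsilon)N\rfloor}\to\infty$ for some $\epsilon\in(0,1)$, then {\rm (\ref{rule})} with $h=\lfloor\epsilon N/2\rfloor$ is consistent.

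{\rm (ii)} Let $N_1,N_2\ge1$ be fixed, with $N\ge3$. If some distance-based rule is consistent, then $\Psi_{N+3}\to\infty$. If $\Psi_{N-2}\to\infty$, then {\rm (\ref{rule})} with $h=1$ is consistent.

{\rm (iii)} Suppose in addition that $\tau_{\lfloor(1-\epsilon)N\rfloor}=O(\tau_{\lceil(1+\epsilon)N\rceil})$ for some $\epsilon\in(0,1)$ in case {\rm (i)}, or that $\tau_{N-2}=O(\tau_{N+3})$ in case {\rm (ii)}. Then a consistent distance-based rule exists if and only if $\Psi_N\to\infty$.
\end{cor}

\pf By Lemma \ref{alg}(ii) we may replace $\Psi_m$ by $D_m$. The necessary conditions follow from Theorem \ref{lower}, since $Nm/(m-N)^2$ stays bounded. The sufficient conditions follow from Theorem \ref{upper}, with $\epsilon_0=1/N$ in case (ii). For (iii), multiplying $\tau$ by a bounded factor changes $\delta'(\Sigma+\tau I)^{-1}\delta$ by at most the same factor. \qd

For example, suppose that some distance-based rule, tuned to the true parameters, is consistent with a fixed number $N$ of observations. Then the rule $T_1$, which has no tuning parameter, is consistent with $N+5$ observations.

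\section{Determination of the cut-off point and of the sample size}

Theorem \ref{upper} is sharp in the sample size but loses a constant factor in $D_m$. For a prescribed error level we need the opposite kind of precision. We obtain it by applying Fisher's rule to the differences of the squared distances from a few reference observations. Representations of this kind were used by Pekalska and Duin (2002) and by Balcan, Blum and Vempala (2006).

Let $N_*=\min(N_1,N_2)$, $\nu=\lfloor N_*/3\rfloor$ and $2\le k<\nu$. The rule uses three disjoint parts of the training data.
\begin{enumerate}
\item Take $k$ observations from each population. Let $\Vc$ be the span of the differences between these $2k$ points.
\item Take $\nu$ further observations from each population and project them onto $\Vc$. Let $\hat w\in\Vc$ be Fisher's direction for the projected samples.
\item Take $\nu$ further observations from $\Pi_1$. Let $\hat\mu$ and $\hat\sigma^2$ be the sample mean and variance of their inner products with $\hat w$. Assign $x$ to $\Pi_1$ if and only if $\hat w'x>\hat\mu-K\hat\sigma$.
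\end{enumerate}
This rule is distance-based. Put $\widehat D=\delta'\hat w/\|\hat w\|_\Sigma$. Then
\begin{equation}\label{ce}
ce(2|1)=\Phi(\zeta),\qquad ce(1|2)=\Phi(-\zeta-\widehat D),\qquad
\zeta=\frac z{\sqrt\nu}-K\Bigl(\frac{\chi^2_{\nu-1}}{\nu-1}\Bigr)^{1/2},
\end{equation}
where $z\sim\Nc(0,1)$, $\chi^2_{\nu-1}$ and $\hat w$ are independent. The classical normal prediction and tolerance limits therefore satisfy {\bf M1} and {\bf M2} exactly. They are given by
\[
K_1=(1+1/\nu)^{1/2}\,t_{1-\alpha}(0),\qquad K_2=\nu^{-1/2}\,t_{1-\beta}(-\sqrt\nu z_\alpha),
\]
where $t_a(\omega)$ is the $a$-quantile of the $t$ distribution with $\nu-1$ degrees of freedom and non-centrality $\omega$. With either choice the law of $\zeta$ is free of the parameters, and $\zeta\to z_\alpha$ in probability as $\nu\to\infty$. It remains to evaluate $\widehat D$.

\begin{lem}\label{land}
There is an absolute constant $\eta_0\in(0,1/2)$ with the following property. If $\eta=m/k+(k/\nu)^{1/2}\le\eta_0$, then with probability at least $1-Ce^{-k}$,
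\[
\widehat D\ge(1-C\eta)D_m-C\eta .
\]
\end{lem}

\pf By taking orthonormal contrasts, we see that $\Vc$ is the row space of a $(2k-1)\times p$ matrix $L=(k/2)^{1/2}e_1\delta'+Z\Sigma^{1/2}$. Here $Z$ is standard normal, with first row $z_0'$ and remaining rows $Z_1$.

Let $a$ be the orthogonal projection of $\Sigma^{-1/2}\delta$ onto $\Sigma^{1/2}\Vc$. Then $\|a\|$ is the Mahalanobis distance between the projected populations, and $w=\delta-\Sigma^{1/2}a$ satisfies $Lw=0$.

Let $\Sigma_0$ be $\Sigma$ with its first $k-1$ eigenvalues replaced by zero. Let $\Lc$ be spanned by $\delta$ and the corresponding eigenvectors, so that $\dim\Lc\le k$. Then
\[
\Sigma^{1/2}w=\Sigma^{1/2}w_1-\Sigma_0a\quad\mbox{for some }w_1\in\Lc .
\]
By (\ref{tail}), $\tr\Sigma_0^2\le r_m$ and $\|\Sigma_0\|^2\le2r_m/k$. By Lemma \ref{gauss}, with probability at least $1-Ce^{-k}$ we have, for all $v\in\Lc$,
\[
\|Z\Sigma_0\|^2\le Cr_m,\qquad \|Z_1\Sigma^{1/2}v\|\ge c\sqrt k\|v\|_\Sigma,\qquad |z_0'\Sigma^{1/2}v|\le C\sqrt k\|v\|_\Sigma .
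\]
The last $2k-2$ equations of $Lw=0$ read $Z_1\Sigma^{1/2}w_1=Z_1\Sigma_0a$. Hence $\|w_1\|_\Sigma$ and $\|w\|_\Sigma$ are at most $C(r_m/k)^{1/2}\|a\|$. The first equation gives
\[
(k/2)^{1/2}|\delta'w|\le|z_0'\Sigma^{1/2}w_1|+|z_0'\Sigma_0a|\le C\sqrt{r_m}\,\|a\| .
\]
Thus $\|w\|_\Omega^2\le C(m/k)\tau_m^2\|a\|^2$, and Lemma \ref{alg}(i) yields
\begin{equation}\label{span}
D_m^2\le(1+Cm/k)\|a\|^2 .
\end{equation}
If $\tau_m=0$, then $w=0$ and (\ref{span}) holds as well.

Now fix $\Vc$, and choose coordinates in which the projected populations have identity covariance. Their mean difference $d$ has norm $\|a\|$. Let $\hat d$ and $\widehat S$ be the sample mean difference and the pooled covariance matrix in the second step. Since $\dim\Vc<2k$, Lemma \ref{gauss}(i) gives $\|\hat d-d\|\le C\eta$ and $\|\widehat S-I\|\le C\eta$ with probability at least $1-Ce^{-k}$. For small $\eta_0$ it follows that
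\[
\widehat D=\frac{d'\widehat S^{-1}\hat d}{\|\widehat S^{-1}\hat d\|}\ge(1-C\eta)\|\hat d\|-\|\hat d-d\|\ge(1-C\eta)\|a\|-C\eta .
\]
Combining this with (\ref{span}) proves the lemma. \qd

The first half of this proof is an affine version of the bound for random sections of ellipsoids of Hinrichs et al.\ (2021), in which the quantity $\tau_m$ also appears.

For real $d$, let $m(d)$ be the smallest $m\ge1$ with $D_m\ge d$, and put $m(d)=\infty$ if there is none.

\begin{thm}\label{size}
Fix $\alpha\in(0,1/2)$ and $\beta\in(0,1)$. Put $d_\alpha=-2z_\alpha$ and let $0<\kappa<d_\alpha$. There are constants $C_0,c_0>0$, depending only on $(\alpha,\beta,\kappa)$, such that the following holds for all $p$, $\delta$ and $\Sigma$.

{\rm (i)} If a distance-based rule has $e(2|1)\le\alpha$ and $e(1|2)\le\alpha$, then $N\ge m(d_\alpha-\kappa)/C_0$.

{\rm (ii)} If $N_*\ge C_0\,m(d_\alpha+\kappa)$, then the above rule with $k=\lfloor c_0N_*\rfloor$ satisfies
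\[
\begin{array}{lll}
e(2|1)=\alpha, & e(1|2)\le\alpha & \mbox{for }K=K_1,\\[2pt]
\Pr\{ce(2|1)<\alpha\}=1-\beta,\quad & \Pr\{ce(1|2)<\alpha\}\ge1-\beta\quad & \mbox{for }K=K_2 .
\end{array}
\]
\end{thm}

\pf (i) Apply Theorem \ref{lower} with $m=jN$. Choose the integer $j\ge3$ so large that the factor $\{1+Cj/(j-1)^2\}^{1/2}$ is at most $d_\alpha/(d_\alpha-\kappa)$. Then $D_{jN}\ge d_\alpha-\kappa$, so $m(d_\alpha-\kappa)\le jN$.

(ii) The equalities were shown above. Apply Lemma \ref{land} with $m=m(d_\alpha+\kappa)$, taking first $c_0$ small and then $C_0$ large. This makes $\eta$ small and both $k$ and $\nu$ large. We obtain $\widehat D\ge d_\alpha+\kappa/2$ and $\zeta\ge z_\alpha-\kappa/4$ outside an event of probability at most $\min\{\beta,\alpha-\Phi(z_\alpha-\kappa/4)\}$. Outside that event, (\ref{ce}) gives $ce(1|2)\le\Phi(z_\alpha-\kappa/4)$. Both inequalities follow. \qd

\section{Evaluation of the error for non-normal populations}

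In this section $\Pi_1$ and $\Pi_2$ are arbitrary distributions with means $\mu_1\ne\mu_2$ and finite covariance matrices $\Sigma_1,\Sigma_2$. We assume that $\Sigma=(\Sigma_1+\Sigma_2)/2$ is non-singular, and define $\Psi_m$ from it by (\ref{def}).

Form $\Vc$ from $k$ observations of each population, as in Section 4. Among the half-spaces $\{w'x+w_0>0\}$ with $w\in\Vc$, choose one that minimizes the sum of the two error rates on the remaining observations. Ties are broken by any measurable convention that depends only on the distances. We do not claim that this minimization can be done efficiently.

\begin{thm}\label{free}
For all such populations and all $1\le m\le k\le N_*/2$, this rule satisfies
\[
e(2|1)+e(1|2)\le C\bigl\{\Psi_m^{-1/2}+(m/k)^{1/2}+(k/N_*)^{1/2}\bigr\}.
\]
\end{thm}

\pf We use the Vapnik--Chervonenkis bound: over the half-spaces of a $d$-dimensional space, the expected maximal difference between probabilities and frequencies in a sample of size $n$ is at most $C\{(d+1)/n\}^{1/2}$ (Vershynin (2018), Section 8.3). By this bound, the expected error of the chosen half-space exceeds that of the best one with $w\in\Vc$ by at most $C(k/N_*)^{1/2}$. It remains to exhibit a good one.

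Take the origin at $(\mu_1+\mu_2)/2$ and write $\tau=\tau_m$, $\Psi=\Psi_m$. Denote the reference observations by $x_1,\dots,x_{2k}$, with labels $y_j=1$ for $\Pi_1$ and $y_j=-1$ for $\Pi_2$. Let $\Lc$ be spanned by $\delta$ and the first $2m-1$ eigenvectors of $\Sigma$. Let $J$ be the projection onto $\Lc^\perp$, and put $\Sigma_\perp=J\Sigma J$. By (\ref{tail}), $\|\Sigma_\perp\|\le\tau$ and $\tr\Sigma_\perp^2\le m\tau^2$.

The vector $\gamma_0=2(\Sigma+\tau I)^{-1}\delta/\Psi$ satisfies $\|\gamma_0\|_\Sigma^2+\tau\|\gamma_0\|^2=4/\Psi$. Hence its projection $\gamma=(I-J)\gamma_0$ satisfies
\begin{equation}\label{comp}
\gamma'\mu_1=-\gamma'\mu_2=1,\qquad \|\gamma\|_\Sigma^2\le8/\Psi,\qquad \tau\|\gamma\|^2\le4/\Psi .
\end{equation}
For $\rho>0$, let $(b,b_0)\in\Lc\times\mathbb R$ minimize the support vector criterion
\[
\frac1{2k}\sum_j\{1-y_j(b'x_j+b_0)\}_++\frac\rho2\|b\|^2 .
\]
Comparison with $(\gamma,0)$ shows that the expected minimum is at most $\|\gamma\|_\Sigma+\rho\|\gamma\|^2/2$. The fraction of indices with $y_j(b'x_j+b_0)\le1/2$ is at most twice the minimum. Let $(x,y)$ be a new observation whose label is $\pm1$ with equal probabilities. The Vapnik--Chervonenkis bound in $\Lc$ gives
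\begin{equation}\label{marg}
\Pr\{y(b'x+b_0)\le1/2\}\le2\|\gamma\|_\Sigma+\rho\|\gamma\|^2+C(m/k)^{1/2}.
\end{equation}

The subgradient equations for $(b,b_0)$ show that $b=(I-J)w$, where
\[
w=\sum_ja_jx_j,\qquad \sum_ja_j=0,\qquad |a_j|\le1/(2k\rho).
\]
In particular $w\in\Vc$. The vectors $\xi_j=\Sigma^{1/2}Jx_j$ are independent and centered, and their average covariance matrix has the eigenvalues of $\Sigma_\perp^2$. Symmetrization and the contraction principle give
\[
\E\sup_{\|v\|\le1}\sum_j|v'\xi_j|\le2k\|\Sigma_\perp\|+2(2k\,\tr\Sigma_\perp^2)^{1/2}\le Ck\tau .
\]
Hence $\E\|Jw\|_\Sigma=\E\|\sum_ja_j\xi_j\|\le C\tau/\rho$. Since $J\mu_g=0$, Markov's inequality gives
\begin{equation}\label{pert}
\Pr\{|w'Jx|\ge1/2\}\le C\tau/\rho .
\end{equation}
The half-space $\{w'x+b_0>0\}$ can err only on one of the events in (\ref{marg}) and (\ref{pert}). If $\tau>0$, take $\rho=\tau\sqrt\Psi$ and use (\ref{comp}). If $\tau=0$, then $J=0$ and $\rho$ may be taken arbitrarily small. \qd

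Thus, if $\Psi_m\to\infty$ for some $m=o(N_*)$, any $k$ with $m=o(k)$ and $k=o(N_*)$ gives a consistent rule under second moments alone. Conversely, a rule that is consistent for all populations with the given $(\delta,\Sigma)$ is consistent for the normal ones, to which Theorem \ref{lower} applies.

\section{Examples}

We evaluate the criterion in two standard normal models. The coordinates of $\delta$ in the eigenbasis of $\Sigma$ are denoted by $\delta_i$.

{\it Spiked covariance.} Let $p\to\infty$, with $s\ge1$ and $N\ge s+2$ fixed. Let $\lambda_1,\dots,\lambda_s$ grow at arbitrary rates, and let the other eigenvalues be bounded away from $0$ and $\infty$. Then $\tau_{N-2}$ and $\tau_{N+3}$ are both of order $\sqrt p$. By Corollary \ref{main}(iii), a consistent distance-based rule exists if and only if
\[
\sum_{i\le s}\frac{\delta_i^2}{\lambda_i+\sqrt p}+\frac1{\sqrt p}\sum_{i>s}\delta_i^2\to\infty ,
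\]
and then $T_1$ is such a rule.

For instance, let $N_1=N_2\ge2$, $\lambda_1=p^a$, $\lambda_2=\dots=\lambda_p=1$, $\delta_1=0$ and $\|\delta\|^2=p^b$, with $1/2<b<a<1$. The criterion holds. In the EDDR statistic, however, the first coordinate contributes $p^a$ times a product of independent centered normal variables, and the rest is $O_p(p^b)$. With cut-off zero, both errors of the EDDR tend to $1/2$. Here the leading sample eigenvector is asymptotically orthogonal to the true one (Jung and Marron (2009)). So $T_1$ removes the effect of a spike whose direction principal component analysis fails to recover.

{\it Power-law spectrum.} Let $\lambda_i=i^{-a}$, $N\to\infty$ and $p\ge4N$, with comparable sample sizes. If $a>1/2$, then $\tau_m$ is of order $N^{-a}$ for $N/2\le m\le2N$. A consistent distance-based rule exists if and only if
\[
\sum_i\delta_i^2\min(i,N)^a\to\infty .
\]
The dimension imposes no further penalty, even when $a\le1$ and $\tr\Sigma$ diverges. If $0\le a<1/2$, then $\tau_m$ is of order $p^{1/2-a}N^{-1/2}$. For $a=0$ we recover the familiar condition $N\|\delta\|^4/p\to\infty$.

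\section{Conclusion}

For normal populations with a common covariance matrix and comparable sample sizes, consistency of distance-based discrimination is governed by $\delta'(\Sigma+\tau_mI)^{-1}\delta$ with $m$ close to $N$. The regularization $\tau_m$ depends only on the squared eigenvalues beyond the $m$ largest. The rule $T_h$ attains this boundary up to a factor $1\pm\epsilon$ in the sample size, or up to five observations when $N$ is fixed. At a fixed error level, $D_m$ gives the order of the required sample size in the sense of Theorem \ref{size}, with {\bf M1} or {\bf M2} satisfied exactly. For $m=o(N)$ the sufficient condition needs only second moments.

We have not optimized the constants or studied the rules numerically. Sharp conditions for very unequal sample sizes remain open. So do necessary conditions for unequal covariance matrices, where the covariances themselves carry information about the label.

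\section*{Appendix}

\begin{lema}[Gaussian matrices and random directions]\label{gauss}
Let $Z$ be an $n\times n'$ matrix of independent $\Nc(0,1)$ variables.

{\rm (i)} If $\Lambda$ is non-negative definite and $a\ge n$, then with probability at least $1-e^{-a}$,
\[
\|Z\Lambda Z'-(\tr\Lambda)I\|\le C\{(a\,\tr\Lambda^2)^{1/2}+a\|\Lambda\|\},
\]
and hence $\|Z\Lambda Z'\|\le C(\tr\Lambda+a\|\Lambda\|)$.

{\rm (ii)} If $2\le n\le n'$, $d=n'-n+1$ and $t>0$, the smallest singular value of $Z$ is at most $d/(et\sqrt{n'})$ with probability at most $t^{-d}$.

{\rm (iii)} If $u$ is uniform on the unit sphere of $\mathbb R^n$, $h<n$ and $a>0$, then
\[
\Pr(u_1^2+\dots+u_h^2\le ah/n)\le(ea)^{h/2},\qquad \Pr(\sqrt n|u_1|\ge a)\le2e^{-ca^2}.
\]
\end{lema}

\pf For a fixed unit vector $v$, Lemma 1 of Laurent and Massart (2000) bounds $|v'Z\Lambda Z'v-\tr\Lambda|$ by $4(a\,\tr\Lambda^2)^{1/2}+8a\|\Lambda\|$ outside an event of probability $2e^{-4a}$. The operator norm is at most twice the maximum over a $1/4$-net of at most $9^n$ unit vectors, and $2\cdot9^ne^{-4a}\le e^{-a}$. This proves (i). Part (ii) is due to Chen and Dongarra (2005); see Halko, Martinsson and Tropp (2011), Proposition A.3. For (iii), see Dasgupta and Gupta (2003), Lemma 2.2, and Vershynin (2018), Theorem 3.4.6. \qd

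\begin{lema}[The inverse of a Gram matrix]\label{inv}
Let $N\ge2$ and $p>m\ge N+3$. Let the $N\times p$ matrix $F$ have independent normal rows, whose common covariance matrix has eigenvalues $\min(\lambda_i,\lambda_m)^2$. If $\E F$ has rank at most one, then $FF'$ is almost surely invertible and
\[
\E\|(FF')^{-1}\|\le\frac{Cm^2}{(m-N)^2r_m}.
\]
\end{lema}

\pf Let $J$ project onto a hyperplane orthogonal to the rows of $\E F$. The rows of $FJ$ are centered. By interlacing, the $i$th eigenvalue of their covariance matrix is at least $\min(\lambda_{i+1},\lambda_m)^2$. Hence
\[
FF'\succeq FJF'\succeq\lambda_m^2Z_1Z_1'+Z_2\Lambda Z_2',\qquad \Lambda={\rm diag}(\lambda_{m+1}^2,\dots,\lambda_p^2),
\]
where $Z_1$ and $Z_2$ are independent standard normal matrices and $Z_1$ is $N\times(m-1)$. Integrating Lemma \ref{gauss}(ii) with $d=m-N\ge3$ gives $\E\|(Z_1Z_1')^{-1}\|\le3e^2m/(m-N)^2$.

Let $a=cr_m/\lambda_m^2$ with $c$ small. If $a\ge N$, Lemma \ref{gauss}(i) shows that $Z_2\Lambda Z_2'\succeq(r_m/2)I$ fails with probability at most $e^{-a}\le N/a$. If $a<N$, the bound $N/a$ is trivial. By independence,
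\[
\E\|(FF')^{-1}\|\le\frac2{r_m}+\frac Na\cdot\frac{3e^2m}{(m-N)^2\lambda_m^2},
\]
which proves the claim. \qd

\begin{lema}[Shifts of a squared norm]\label{shift}
Let $\xi$ be normal with any mean, and let its covariance matrix have eigenvalues $s_1\ge s_2\ge\dots\ge0$, with $s_2>0$. The total variation distance between $\|\xi\|^2$ and $\|\xi\|^2+t$ is at most $|t|(2\sum_{i\ge2}s_i^2)^{-1/2}$.
\end{lema}

\pf Up to a constant, $\|\xi\|^2$ is a sum of independent non-central $\chi_1^2$ variables with weights $s_i$. A non-central $\chi^2_1$ variable is a central one plus an independent term. For $0<s'\le s$, the variable $s\chi_1^2$ is distributed as $s'\chi_1^2$ plus an independent term, because its L\'evy density $e^{-x/(2s)}/(2x)$ increases with $s$.

Lower $s_{2j-1}$ to $s_{2j}$ for each $j$. It follows that $\|\xi\|^2$ is distributed as $Q$ plus an independent term, where $Q=\sum_js_{2j}Q_j$ and the $Q_j$ are independent $\chi^2_2$ variables. Adding an independent term does not increase the total variation distance, so it is enough to treat $Q$.

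As a sum of independent exponential variables, $Q$ has a log-concave density $f$. By unimodality, the distance between $Q$ and $Q+t$ is at most $|t|\sup f$. A log-concave density is bounded by the reciprocal of its standard deviation (Lov\'asz and Vempala (2007), Lemma 5.5). Finally, ${\rm Var}\,Q=4\sum_js_{2j}^2\ge2\sum_{i\ge2}s_i^2$. \qd

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aoshima, M. and Yata, K. (2014). A distance-based, misclassification rate adjusted classifier for multiclass, high-dimensional data. {\it Ann. Inst. Statist. Math.} {\bf 66}, 983--1010.
\item Aoshima, M. and Yata, K. (2019). Distance-based classifier by data transformation for high-dimension, strongly spiked eigenvalue models. {\it Ann. Inst. Statist. Math.} {\bf 71}, 473--503.
\item Balcan, M.-F., Blum, A. and Vempala, S. (2006). Kernels as features: on kernels, margins, and low-dimensional mappings. {\it Machine Learning} {\bf 65}, 79--94.
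\item Chang, W., Ahn, J. and Jung, S. (2021). Double data piling leads to perfect classification. {\it Electron. J. Statist.} {\bf 15}, 6382--6428.
\item Chen, Z. and Dongarra, J. J. (2005). Condition numbers of Gaussian random matrices. {\it SIAM J. Matrix Anal. Appl.} {\bf 27}, 603--620.
\item Dasgupta, S. and Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. {\it Random Structures Algorithms} {\bf 22}, 60--65.
\item Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. {\it J. R. Statist. Soc. B} {\bf 74}, 267--286.
\item Dobriban, E. and Wager, S. (2018). High-dimensional asymptotics of prediction: ridge regression and classification. {\it Ann. Statist.} {\bf 46}, 247--279.
\item Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. {\it SIAM Rev.} {\bf 53}, 217--288.
\item Hinrichs, A., Krieg, D., Novak, E., Prochno, J. and Ullrich, M. (2021). Random sections of ellipsoids and the power of random information. {\it Trans. Amer. Math. Soc.} {\bf 374}, 8691--8713.
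\item Jung, S. and Marron, J. S. (2009). PCA consistency in high dimension, low sample size context. {\it Ann. Statist.} {\bf 37}, 4104--4130.
\item Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. {\it Ann. Statist.} {\bf 28}, 1302--1338.
\item Lolas, P. (2020). Regularization in high-dimensional regression and classification via random matrix theory. arXiv:2003.13723.
\item Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. {\it Random Structures Algorithms} {\bf 30}, 307--358.
\item Minsker, S., Ndaoud, M. and Shen, Y. (2021). Minimax supervised clustering in the anisotropic Gaussian mixture model: a new take on robust interpolation. arXiv:2111.07041.
\item Pekalska, E. and Duin, R. P. W. (2002). Dissimilarity representations allow for building good classifiers. {\it Pattern Recognition Letters} {\bf 23}, 943--956.
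\item Rohban, M. H., Ishwar, P., Orten, B., Karl, W. C. and Saligrama, V. (2013). An impossibility result for high dimensional supervised learning. arXiv:1301.6915.
\item Vershynin, R. (2018). {\it High-Dimensional Probability}. Cambridge University Press.
\item Watanabe, H., Hyodo, M., Seo, T. and Pavlenko, T. (2014). Asymptotic properties of the misclassification errors for Euclidean distance discriminant rule in high-dimensional data. arXiv preprint, March 2014.
\end{list}}

\end{document}
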